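\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{mechanism}{Mechanism}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\SC}{\mathrm{SC}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the $1+2\sqrt2$ Metric Distortion Bound for
Deterministic Weighted-Tournament Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weighted-tournament voting rule, or C2 rule, picks a winner from the vote shares in head-to-head contests.
When preferences come from distances in a hidden metric space, the distortion of the rule is the worst-case ratio of the winner's total distance from the voters to that of a best candidate.
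Lin and Wang [arXiv 2026] showed that every weighted tournament has a $\sqrt2$-path-unblanketed candidate, and that electing one gives a polynomial-time deterministic C2 rule with distortion at most $1+2\sqrt2\approx3.8284$.
We give a short, self-contained proof of their theorem.
Their analysis of reachable sets around a cycle is replaced by one explicit path and one double count.
The proof also shows that some candidate meets their condition using only paths of at most three arcs.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A ranked ballot records which of two candidates a voter likes better, but not by how much.
\emph{Distortion}, a notion due to Procaccia and Rosenschein~\cite{PR06}, quantifies the price of this missing information.
In its metric version~\cite{ABEPS18}, a voter's cost for a candidate is the distance between them, and a rule is judged by how far the total cost of its winner can exceed the optimum.
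With access to the ballots themselves, a deterministic rule can guarantee a factor of $3$~\cite{GHS20,KK22}, and no smaller factor is possible~\cite{ABEPS18}.

Less is known about deterministic \emph{C2 rules}, whose input is just the share $w_{ab}$ of voters ranking $a$ above $b$, for all candidates $a,b$.
The Copeland rule guarantees a factor of $5$~\cite{ABEPS18}, and the weighted uncovered set of Munagala and Wang~\cite{MW19} guarantees $2+\sqrt5$.
Charikar et al.~\cite{CRTW25} reached $3.9312$ with the Unblanketed Set rule, and showed that $3$ is unattainable.
The best bounds we know of are those of Lin and Wang~\cite{LW26}: a computer-assisted lower bound of $3.1828$, and an upper bound of $1+2\sqrt2$ for their \emph{Path-Unblanketed Set rule}.

This rule asks that the winner be joined, in an auxiliary graph, to a \emph{proxy} for each rival.
The hard part of the analysis is to show that such a winner exists.
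Lin and Wang reduce a counterexample to a cycle of candidates and attach a set of reachable vertices to each position on it.
They then prove growth estimates for these sets, show by an iterated expansion argument and a parity split that one of three configurations occurs, and refute each configuration~\cite[Lemmas~5--8]{LW26}.
We are not aware of another proof, and our purpose is to give a simpler one.

\subsection{Our Contributions}

We reprove the main theorem of Lin and Wang~\cite[Theorem~1]{LW26} in full: existence of a winner, polynomial running time, and distortion at most $1+2\sqrt2$, for their rule and any number of candidates.
We also obtain a winner whose paths all have at most three arcs.
The computer-assisted results of~\cite{LW26} are not treated here.

The argument rests on two observations.
Say that $a$ \emph{dominates} $b$ if $w_{ab}>2-\sqrt2$.
First, suppose that $w_{kj}<1/\sqrt2$ and that the auxiliary graph has no path of at most three arcs from $j$ to $k$.
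Then $k$ dominates $j$, and either $k$ dominates every candidate that $j$ dominates, or every candidate who beats or ties $k$ dominates $j$.
The reason is that witnesses against these two statements would be the inner vertices of a three-arc path (Lemma~\ref{lem:short}).
Second, pairs $(k,j)$ of these two kinds cannot form a cycle.
If a cycle had $r\ge1$ pairs of the second kind, we would find $\binom r2+r$ dominations among $r$ candidates (Lemma~\ref{lem:acyclic}).
These observations take the place of Lemmas~5--8 of~\cite{LW26}.

The other two steps are known, and we include short proofs so that nothing depends on an outside result.
The social-cost comparison (Lemma~\ref{lem:cost}) is Lemma~2 of~\cite{LW26}, where it is deduced from~\cite[Corollary~4.3]{CRTW25}.
The reduction to a cycle (Lemma~\ref{lem:cycle}) follows~\cite[Lemma~4.8]{CRTW25} and~\cite[Lemmas~3--4]{LW26}.

\subsection{Additional Related Work}

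Both kinds of pairs above are variants of classical covering relations.
The first is downward covering~\cite{Miller80,BF08} for a supermajority relation, and it already underlies the Unblanketed Set~\cite{CRTW25}.
The second is a supermajority version of Duggan's deep covering~\cite{Duggan13}.
Each is easily seen to be acyclic by itself, and our double count shows that their union is acyclic too.
The division into two kinds has a precursor in~\cite{LW26}, where positions on the cycle are separated according to whether the reachable set gains a vertex.
The constants $\sqrt2-1$ and $2-\sqrt2$ also occur in Lemma~8 of that paper.

Our proof of the social-cost comparison integrates over the distance from the rival candidate.
This technique comes from the biased-metric framework of~\cite{CR22,CRWW24,CRTW25}, although we need none of its results.
For distortion in other models, see the survey~\cite{AFSV21}.

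\section{Preliminaries}\label{sec:preliminaries}

An election consists of a set $V$ of $n$ voters, a set $C$ of $m$ candidates, and a strict ranking $\succ_v$ of $C$ for each $v\in V$.
The notation $a\succeq_v b$ means that $a\succ_v b$ or $a=b$.
Throughout, $\Pr$ and $\E$ refer to a voter $v$ drawn uniformly from $V$.

The \emph{weighted tournament} of the election has entries $w_{ab}=\Pr[a\succ_v b]$ for $a\ne b$, and $w_{aa}=\frac12$.
Hence $w_{ab}+w_{ba}=1$ for all $a,b\in C$, including $a=b$.
A deterministic \emph{C2 rule} is a map from weighted tournaments to winning candidates.

A pseudo-metric $d$ on $V\cup C$ is \emph{consistent} with the election if $d(v,a)\le d(v,b)$ whenever $a\succ_v b$.
The \emph{social cost} of a candidate $c$ is $\SC(c,d)=\sum_{v\in V}d(v,c)$.
A rule has \emph{distortion} at most $\gamma$ if, in every election, its winner $j$ satisfies $\SC(j,d)\le\gamma\,\SC(i,d)$ for all $i\in C$ and all consistent $d$.

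\section{A Short Proof of the Upper Bound}\label{sec:upper-bound}

We first state the rule and bound the cost of any candidate it can elect.
The two subsections after that show that there is always a candidate to elect.

\subsection{The Path-Unblanketed Set Rule}

Let $\lambda\ge1$.
Each ordered pair of distinct candidates $j,k$ determines a directed graph $G_\lambda(j,k)$ on $C$, in which
\[
    a\to b\text{ is an arc}
    \quad\Longleftrightarrow\quad
    w_{bj}\le\lambda w_{ak}.
\]

\begin{definition}[\cite{LW26}]\label{def:unblanketed}
Given $i\ne j$, a proxy $k\in C\setminus\{j\}$ is \emph{$\lambda$-admissible for $(i,j)$} when $k=i$ or $w_{ij}\le\lambda w_{ki}$.
We call $j$ \emph{$\lambda$-path-unblanketed} when each pair $(i,j)$ with $i\ne j$ has a $\lambda$-admissible proxy $k$ such that $G_\lambda(j,k)$ contains a directed path from $j$ to $k$.
\end{definition}

\begin{mechanism}[$\lambda$-Path-Unblanketed Set Rule~\cite{LW26}]\label{mech:rule}
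Elect the first $\lambda$-path-unblanketed candidate in a fixed ordering of $C$.
\end{mechanism}

Apart from the bound on the path lengths, the following is Theorem~1 of~\cite{LW26}.

\begin{theorem}\label{thm:main}
In every weighted tournament some candidate is $\sqrt2$-path-unblanketed, even if only paths of at most three arcs are allowed in Definition~\ref{def:unblanketed}.
For $\lambda=\sqrt2$, Mechanism~\ref{mech:rule} is a deterministic C2 rule, runs in polynomial time, and has distortion at most $1+2\sqrt2$.
\end{theorem}

The distortion bound comes from the next lemma, in which the path may have any length.

\begin{lemma}[\cite{CRTW25,LW26}]\label{lem:cost}
Let $k$ be $\lambda$-admissible for $(i,j)$, and suppose that $G_\lambda(j,k)$ contains a path from $j$ to $k$.
Then $\SC(j,d)\le(1+2\lambda)\SC(i,d)$ for every consistent $d$.
\end{lemma}

\begin{proof}
For candidates $c$ and voters $v$, put
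\[
    x_c=d(i,c),\qquad
    \Delta_v=d(v,j)-d(v,i),\qquad
    M_v=\max\{x_a:a\succeq_v k\}\ge x_k.
\]
A voter with $\Delta_v>x_b$ has $d(v,j)>d(v,i)+x_b\ge d(v,b)$, and so ranks $b$ above $j$.
Thus
\begin{equation}\label{eq:tail}
    \Pr[\Delta_v>t]\le w_{bj}\qquad\text{whenever }t\ge x_b.
\end{equation}
For $0\le t<x_k$, we use \eqref{eq:tail} with $b=i$.
For $x_k\le t<x_j$, the path has an arc $a\to b$ with $x_a>t\ge x_b$.
Here $a\ne k$, and
\[
    \Pr[\Delta_v>t]\le w_{bj}\le\lambda w_{ak}\le\lambda\Pr[M_v>t].
\]
For $t\ge x_j$, the triangle inequality gives $\Pr[\Delta_v>t]=0$.
Integrating over $t\ge0$, we get
\begin{equation}\label{eq:integrated}
    \E[\Delta_v]
    \le x_kw_{ij}+\lambda\E[M_v-x_k]
    \le\lambda\E\bigl[M_v-x_k+x_k\mathbf 1[k\succ_v i]\bigr],
\end{equation}
where the second step uses admissibility if $k\ne i$, and $x_k=0$ if $k=i$.

Fix a voter $v$, and choose $a\succeq_v k$ with $x_a=M_v$.
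Let $b=i$ if $k\succ_v i$, and let $b=k$ otherwise.
The expression in the last expectation equals $x_a-x_b$.
It is at most $2d(v,i)$, because $a\succeq_v b$ implies
\[
    x_a\le d(v,i)+d(v,a)\le d(v,i)+d(v,b)\le2d(v,i)+x_b.
\]
Multiplying \eqref{eq:integrated} by $n$ now gives $\SC(j,d)-\SC(i,d)\le2\lambda\,\SC(i,d)$.
\end{proof}

\subsection{Short Paths and Bad Cycles}

From now on, set
\[
    \lambda=\sqrt2,\qquad
    \alpha=\frac1\lambda,\qquad
    \beta=\frac{\lambda}{1+\lambda}=2-\sqrt2.
\]
Both $\alpha$ and $\beta$ exceed $\frac12$.
We need three identities, one for each arc of a path:
\begin{equation}\label{eq:constants}
    1-\beta=\lambda(1-\alpha),\qquad
    \beta=\lambda(1-\beta),\qquad
    \alpha=\frac\lambda2.
\end{equation}
A path is \emph{short} if it has at most three arcs.
Candidate $a$ \emph{dominates} $b$ if $w_{ab}>\beta$, and $D(a)$ denotes the set of candidates that $a$ dominates.
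No candidate dominates itself, and no two candidates dominate each other.
Since $w_{kj}>\lambda(1-w_{kj})$ is equivalent to $w_{kj}>\beta$, for $j\ne k$ we have
\begin{equation}\label{eq:direct}
    j\to k\text{ is not an arc of }G_\lambda(j,k)
    \quad\Longleftrightarrow\quad
    k\text{ dominates }j.
\end{equation}

\begin{definition}[Covering]\label{def:cover}
Candidate $k$ \emph{covers} $j$ if $k$ dominates $j$ and at least one of the following is true:
\begin{enumerate}
    \item[(A)] $D(j)\subseteq D(k)$;
    \item[(B)] every $c\in C$ with $w_{ck}\ge\frac12$ dominates $j$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:short}
Let $j\ne k$ and $w_{kj}<\alpha$.
If $G_\lambda(j,k)$ has no short path from $j$ to $k$, then $k$ covers $j$.
\end{lemma}

\begin{proof}
By \eqref{eq:direct}, $k$ dominates $j$.
Suppose that (A) and (B) both fail.
Then some $a$ has $w_{ja}>\beta\ge w_{ka}$, and some $b$ has $w_{bk}\ge\frac12$ and $w_{bj}\le\beta$.
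By \eqref{eq:constants},
\begin{align*}
    w_{aj}&<1-\beta=\lambda(1-\alpha)<\lambda w_{jk},\\
    w_{bj}&\le\beta=\lambda(1-\beta)\le\lambda w_{ak},\\
    w_{kj}&<\alpha=\lambda/2\le\lambda w_{bk}.
\end{align*}
So $j\to a\to b\to k$ is a walk in $G_\lambda(j,k)$.
It contains a short path from $j$ to $k$, contrary to the hypothesis.
\end{proof}

A pair $(i,j)$ of distinct candidates is \emph{bad} if, for each proxy $k$ that is $\lambda$-admissible for it, $G_\lambda(j,k)$ has no short path from $j$ to $k$.
The existence claim of Theorem~\ref{thm:main} says that some $j$ is the second entry of no bad pair.

\begin{lemma}\label{lem:cycle}
If every candidate is the second entry of a bad pair, then the covering relation has a directed cycle.
\end{lemma}

\begin{proof}
Regard each bad pair $(i,j)$ as an arc from $i$ to $j$.
All in-degrees are positive, so these arcs contain a simple cycle $Q$.
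It suffices to show that each vertex $k$ of $Q$ covers another vertex of $Q$.

Let $h$ precede $k$ on $Q$.
The proxy $h$ is admissible for the bad pair $(h,k)$, so $h$ dominates $k$ by \eqref{eq:direct}.
In particular, $w_{kh}<\frac12<\alpha$.
Walk forward along $Q$, and let $j$ be the first vertex after $k$ with $w_{kj}<\alpha$.
The walk stops at $h$ or earlier, so $j\ne k$.

Let $i$ precede $j$ on $Q$.
Either $i=k$, or $w_{ki}\ge\alpha$ and therefore $w_{ij}\le1\le\lambda w_{ki}$.
In both cases $k$ is admissible for the bad pair $(i,j)$, so $G_\lambda(j,k)$ has no short path from $j$ to $k$.
By Lemma~\ref{lem:short}, $k$ covers $j$.
\end{proof}

\subsection{Double Counting}

We now rule out the cycle of Lemma~\ref{lem:cycle}.
The only fact about the constants needed here is $\beta\ge\frac12$.

\begin{lemma}\label{lem:acyclic}
The covering relation has no directed cycle.
\end{lemma}

\begin{proof}
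Suppose that $K$ is the vertex set of a simple cycle, with successor map $F\colon K\to K$.
Thus $F$ is a bijection, and each $k\in K$ covers $F(k)$.
Let $Y$ consist of those $k\in K$ for which (A) fails with $j=F(k)$, and put $Z=F(Y)$ and $r=|Y|=|Z|$.
For $k\in K\setminus Y$ we have $D(F(k))\subsetneq D(k)$, since $F(k)$ lies in the second set but not in the first.
Strict inclusions cannot hold all the way around a cycle, so $r\ge1$.

Give each candidate $c$ the score $s(c)=|D(c)\cap Z|$.
The map $F$ carries $K\setminus Y$ bijectively onto $K\setminus Z$, and $s(k)\ge s(F(k))$ for $k\in K\setminus Y$.
Hence the total score of $K\setminus Y$ is at least that of $K\setminus Z$.
Passing to complements in $K$,
\begin{equation}\label{eq:count}
    \sum_{y\in Y}s(y)\le\sum_{z\in Z}s(z)\le\binom r2,
\end{equation}
where the last step holds because the middle sum counts dominations within $Z$.

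On the other hand, let $y,y'\in Y$ satisfy $w_{yy'}\ge\frac12$.
As $y'$ covers $F(y')$ through (B), we have $F(y')\in D(y)\cap Z$.
Since $F$ is injective,
\[
    \sum_{y\in Y}s(y)
    \ge\bigl|\{(y,y')\in Y\times Y:w_{yy'}\ge\tfrac12\}\bigr|
    \ge\binom r2+r.
\]
Indeed, any two distinct members of $Y$ qualify in at least one order, and so do the $r$ pairs $(y,y)$.
As $r\ge1$, this contradicts \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:cycle} and~\ref{lem:acyclic}, some candidate is the second entry of no bad pair.
That candidate is $\sqrt2$-path-unblanketed by means of short paths.
So Mechanism~\ref{mech:rule} always has a winner, and the weighted tournament determines it.
Lemma~\ref{lem:cost}, applied to the winner and each rival, bounds the distortion by $1+2\sqrt2$.

To find the winner, run one graph search in each of the $m(m-1)$ graphs $G_\lambda(j,k)$, and test admissibility for each triple $(i,j,k)$.
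This takes $O(m^4)$ operations.
Every numerical test has the form $p\le\sqrt2\,q$ for input weights $p,q$, and is decided exactly by the rational comparison $p^2\le2q^2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The $1+2\sqrt2$ bound of Lin and Wang comes down to the acyclicity of a covering relation, which a double count establishes.
Their rule remains well defined, with the same guarantee, when restricted to paths of at most three arcs.

The proof also locates the constant.
For general $\lambda$, with $\alpha=1/\lambda$ and $\beta=\lambda/(1+\lambda)$, the first arc in Lemma~\ref{lem:short} needs $1-\beta\le\lambda(1-\alpha)$, and the last needs $\alpha\le\lambda/2$.
Each of these is equivalent to $\lambda^2\ge2$.
A natural place to look for a better bound is Lemma~\ref{lem:cycle}, which checks admissibility using only the crude estimate $w_{ij}\le1$.

\section*{AI Use Statement}
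An AI system produced the arguments and the text of this paper.
No proof relies on a computer calculation.

\end{document}
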